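# ON THE BEST LARGE DEVIATIONS RATE OF CONSISTENT ALLOCATION RULES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\overline X_n$ be the average of $n$ outcomes drawn adaptively from $r$ populations. Each population belongs to a regular exponential family, and its outcome is an affine function of the sufficient statistic, with all exponential moments finite. A rule that does not know the horizon is called consistent if, on an open dense set of parameters, its sampling proportions converge to a prescribed locally Lipschitz target. We find an explicit function $K$ such that $\overline{\lim}_{n}\, n^{-1}\log P^\pi[\overline X_n\in O]\ge-\inf_O K$ for all consistent rules $\pi$ and open sets $O$. For each given value of the true parameter, we construct a consistent rule that obeys the full large deviations principle with rate $K$.

When the target is the population with the largest mean and the outcomes have a common range, we determine when $K$ equals the upper bound rate $I$ of Burnetas and Katehakis; for $r=2$ it always does. In the same setting, upper confidence bound rules and standard Bernoulli and normal Thompson sampling obey the principle with rate $I$, for every $r$.

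**1. INTRODUCTION.** An experimenter draws observations one at a time from populations $E_1,\dots,E_r$ with unknown parameter $\lambda$. An allocation rule $\pi$ chooses each population, possibly at random, in the light of the earlier data. Let $X_t$ be the $t$-th outcome, $S_n=X_1+\dots+X_n$ and $\overline X_n=S_n/n$. Let $N_k(n)$ be the number of observations from $E_k$ among the first $n$.

Burnetas & Katehakis (1996a) bounded the large deviation probabilities of $\overline X_n$ from above and below, uniformly over all rules. Their two rate functions differ, as they must for so wide a class. The rules of interest, however, are those that learn: $N_k(n)/n$ has to converge to a target $w_k(\lambda)$, whatever $\lambda$ may be. In the problem of Robbins (1952) the target puts all its weight on the best population. In a clinical trial it may be the Neyman allocation. We ask how small the large deviation probabilities of such a consistent rule can be.

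A change of measure in the manner of Bahadur (1960) and Lai & Robbins (1985) bounds the rate by a function $R$. We show that $R$ is in general not attainable. If the data imitate one parameter for a long time and another one afterwards, a consistent rule must carry $\overline X_n$ from one limit to the other, through all values in between. This places the rate function below certain chords of $R$, namely those whose lines pass above some point of the Cramér function of every population.

Our main result, Theorem 2.3, is that nothing else is forced. For exponential families, outcomes with all exponential moments, and locally Lipschitz targets, this partial convexification $K$ of $R$ is the largest rate function of a consistent rule. One rule attains it at all levels simultaneously.

Like a most powerful test, the attaining rule is designed for the parameter at which probabilities are evaluated. Example 1 shows that this dependence cannot be removed in general. It can be removed in two cases:

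- For the best population target with a common range of outcomes, if there are two populations or the populations are stochastically ordered, $K$ is the upper bound rate $I$ of Burnetas and Katehakis (Theorem 3.1). The usual index rules have rate exactly $I$, for any number of populations (Theorem 3.2).
- For the sampling proportion of two one-parameter populations, with a target defined at all parameters, a tracking rule is optimal at every parameter (Theorem 4.1).

At the scale of the central limit theorem, the best variance of the sampling proportions was found by Hu, Rosenberger & Zhang (2006) and attained by Hu, Zhang & He (2009). Salomon & Audibert (2011), Fan & Glynn (2021) and Panda & Agrawal (2026) study the subexponential probability that a bandit rule stays with an inferior population. That phenomenon underlies the first phase of our change of measure in Section 3.

At the exponential scale, Chen, Feng & Zhang (2022) treat the supremum of probabilities over two-armed strategies, and Wang, Tzeng & Proutiere (2023) give upper bounds for adaptive sampling. Li & Wan (2026) examine selection procedures that target a rate-optimal allocation. Changes of measure that vary in time were used for identification with a known horizon by Komiyama, Tsuchiya & Honda (2022). Our construction uses the projection strategy of Blackwell (1956).

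**2. PROOF OF THE OPTIMAL LARGE DEVIATIONS PROPERTY.** An observation from $E_k$ has distribution $\exp\{\lambda_k\cdot T_k-\psi_k(\lambda_k)\}\,dF_k$. The family is minimal and its natural parameter space $\Lambda_k$ is open. We parametrize so that the true value of $\lambda=(\lambda_1,\dots,\lambda_r)$ is $0$. We write $P^\pi$ for probabilities at this value and $P^\pi_\lambda$ in general.

The outcome of an observation from $E_k$ is an affine function $\phi_k$ of $T_k$, possibly constant, with true mean $\mu_k$. We assume throughout that
$$c_k(\theta)=\log\int e^{\theta\phi_k}dF_k<\infty\qquad\text{for all real }\theta .$$
Put $\overline c=\max_kc_k$ and $\underline c=\min_kc_k$. Let $I_k$ and $I$ be the Legendre transforms of $c_k$ and $\overline c$. Theorem 2.3 of Burnetas & Katehakis (1996a) gives, for every rule and every closed set $C$,
$$\overline{\lim_{n\to\infty}}\ \frac1n\log P^\pi[\overline X_n\in C]\le-\inf_CI. \tag{2.1}$$

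Let $m_k(\lambda)$ be the mean outcome of $E_k$ under $\lambda$, and $D_k(\lambda)$ the Kullback–Leibler divergence of its distribution from $F_k$. The point $p_k(\lambda)=(m_k(\lambda),D_k(\lambda))$ depends smoothly on $\lambda$ and lies on or above the graph of $I_k$. The tilted distributions $e^{\theta\phi_k-c_k(\theta)}dF_k$ belong to the family, and their points form a dense subset of that graph.

A *target* is a locally Lipschitz map $w$ from an open dense set $\Theta\subset\prod_k\Lambda_k$ to the probability vectors. A rule is *consistent* if $N_k(n)/n\to w_k(\lambda)$ in $P^\pi_\lambda$-probability for all $k$ and all $\lambda\in\Theta$. The same rule is used for all $n$. Define
$$p(\lambda)=(m(\lambda),D(\lambda))=\sum_kw_k(\lambda)p_k(\lambda),\qquad R(z)=\inf\{D(\lambda):\lambda\in\Theta,\ m(\lambda)=z\}.$$

Call an affine function $\ell(x)=\theta x-\beta$ a *transversal* if it exceeds each $I_k$ somewhere. This is equivalent to $\beta<\underline c(\theta)$. Define
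$$K_0(z)=\inf\{\ell(z):\ \ell\text{ is a transversal that exceeds }R\text{ at some }x_1\le z\text{ and some }x_2\ge z\}. \tag{2.2}$$
Equivalently,
$$K_0(z)=\inf_\theta\max\Big\{\theta z-\underline c(\theta),\ \inf_{x\le z}[R(x)+\theta(z-x)],\ \inf_{x\ge z}[R(x)+\theta(z-x)]\Big\}.$$
Let $K$ be the greatest lower semicontinuous minorant of $K_0$, and let $\mathcal K\subset\Re^2$ be its epigraph. The next two lemmas give the geometry needed for the main theorem.

**Lemma 2.1**

1. *$I\le K\le R$. In particular, $K$ has compact level sets and $p(\lambda)\in\mathcal K$ for all $\lambda\in\Theta$.*
2. *An open half-plane that meets the graph of every $I_k$ contains $p_1(\lambda),\dots,p_r(\lambda)$, and hence $p(\lambda)$, for some $\lambda\in\Theta$.*
3. *For every transversal $\ell$, the set $\{K<\ell\}$ is an interval.*

**Proof.** Since $I$ is convex and $I\le I_k$, we have $I\le R$. Convexity then gives $I\le K_0$, and lower semicontinuity gives $I\le K$. Positive constants are transversals, so $K_0\le R$.

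For part 2, choose a tilt of each $F_k$ whose point lies in the half-plane, and perturb the parameter into $\Theta$.

For part 3, part 2 provides $x_0$ with $R(x_0)<\ell(x_0)$. Suppose that $K_0(x)<\ell(x)$. We claim that $K_0(z)\le\ell(z)$ for $z$ between $x$ and $x_0$. By symmetry, assume $x\le z\le x_0$. Take a transversal $\ell'$ with $\ell'(x)<\ell(x)$ that exceeds $R$ at points $x_1\le x\le x_2$.

If the slope of $\ell'$ is at least that of $\ell$, then $R(x_1)<\ell(x_1)$, and we use $\ell$ and the points $x_1,x_0$ in (2.2). Otherwise $\ell'<\ell$ on $[x,\infty)$. We then use $\ell'$ and $x_1,x_2$ if $x_2\ge z$, and $\ell$ and $x_2,x_0$ if $x_2<z$. This proves the claim.

Hence $K_0\le\ell$ between any two points at which $K_0<\ell$. Now let $K<\ell$ at $x$ and $x'$, and let $x<z<x'$. For small $\delta>0$, the function $\ell-\delta$ is a transversal that exceeds $K_0$ on both sides of $z$. Therefore $K(z)\le\ell(z)-\delta$. □

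**Lemma 2.2**

1. *For $v\in\mathcal K$ and $\lambda\in\Theta$, the set $\mathcal K$ contains a polygonal route with vertices $v=v_0,v_1,\dots,v_J=p(\lambda)$, $J\le r+2$, such that*
$$v_j=s_jv_{j-1}+(1-s_j)\sum_k\alpha^j_kp_k(\lambda) \tag{2.3}$$
*for some $s_j\in[0,1]$ and probability vectors $\alpha^j$.*
2. *Let $u\notin\mathcal K$, and let $v$ be a point of $\mathcal K$ nearest to $u$. There is a $k$ such that $\langle u-v,y-v\rangle\le0$ for all $y$ in the epigraph of $I_k$.*

**Proof.** Let $x$ be the abscissa of $v$, and let $Z$ be the convex hull of $v,p_1(\lambda),\dots,p_r(\lambda)$. Go vertically from $v$ to the upper boundary of $Z$. Follow this boundary to the abscissa $m(\lambda)$, and then descend vertically to $p(\lambda)$.

The first leg has the form (2.3) because it ends in $Z$, and the last because it ends at $p(\lambda)$. Each of the other legs, of which there are at most $r$, is directed toward a vertex $p_k(\lambda)$.

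The vertical legs lie in $\mathcal K$ because $v$ and $p(\lambda)$ do. Any other leg lies on a line $\ell$ that has all of $Z$ on or below it. For $\delta>0$, the function $\ell+\delta$ is thus a transversal that exceeds $K$ at $x$ and at $m(\lambda)$. By Lemma 2.1, $K\le\ell$ between these points, and part 1 follows.

For part 2, let $H=\{y:\langle u-v,y-v\rangle>0\}$. As $\mathcal K$ is an epigraph, the second coordinate of $u-v$ is at most $0$. If the assertion fails, $H$ therefore meets the graph of every $I_k$. Choose $\lambda\in\Theta$ with all $p_k(\lambda)\in H$. The first leg of positive length on the route from $v$ to $p(\lambda)$ points into $H$. It contains points of $\mathcal K$ closer to $u$ than $v$ is, a contradiction. □

**Theorem 2.3** *Under the assumptions of this section, the following hold for every target.*

1. *For every consistent rule $\pi$ and every open set $O$,*
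$$\overline{\lim_{n\to\infty}}\ \frac1n\log P^\pi[\overline X_n\in O]\ge-\inf_OK. \tag{2.4}$$
2. *There is a rule $\pi^*$, depending on $F_1,\dots,F_r$, under which $N_k(n)/n\to w_k(\lambda)$ almost surely for every $\lambda\in\Theta$, and such that for all closed $C$ and open $O$,*
$$\overline{\lim_{n\to\infty}}\ \frac1n\log P^{\pi^*}[\overline X_n\in C]\le-\inf_CK,\qquad \varliminf_{n\to\infty}\frac1n\log P^{\pi^*}[\overline X_n\in O]\ge-\inf_OK. \tag{2.5}$$

**Proof.** Note that $\inf_OK=\inf_OK_0$. For both lower bounds it therefore suffices to fix $z\in O$ and a transversal $\ell(x)=\theta x-\beta$ admitted in (2.2), and to obtain the bound $-\ell(z)$.

By Lemma 2.1, choose $\lambda\in\Theta$ with every $p_k(\lambda)$ strictly below $\ell$. Using whichever of $x_1,x_2$ lies on the other side of $z$ from $m(\lambda)$, choose $\lambda'\in\Theta$ so that
$$p(\lambda'),p_1(\lambda),\dots,p_r(\lambda)\text{ lie strictly below }\ell,\qquad z\text{ lies between }m(\lambda')\text{ and }m(\lambda). \tag{2.6}$$

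Let $Q_N$ be the law of the history under $\pi$ when the first $N$ observations have parameter $\lambda'$ and the others have parameter $\lambda$. Let $L_n$ be the log-likelihood ratio of the first $n$ observations with respect to the true parameter. Choose $\delta>0$ with $[z-\delta,z+\delta]\subset O$. Lemma 2.4 below shows that, with $Q_N$-probability tending to one as $N\to\infty$,
$$|\overline X_N-m(\lambda')|\le\delta,\qquad |\overline X_{n+1}-\overline X_n|\le\delta\ \text{ and }\ L_n\le n\ell(\overline X_n)\quad\text{for all }n\ge N. \tag{2.7}$$

For fixed $N$, the measure $Q_N$ is absolutely continuous with respect to $P^\pi_\lambda$. By consistency, $\overline X_n\to m(\lambda)$ in $Q_N$-probability. So for large $N$, with probability at least $1/2$, (2.7) holds and $|\overline X_n-z|\le\delta$ for some $n\ge N$. A union bound and a change of measure give
$$\sum_{n\ge N}e^{n(\ell(z)+|\theta|\delta)}P^\pi[\overline X_n\in O]\ge\frac12 .$$
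As this holds for all large $N$, the terms cannot decay geometrically. Letting $\delta\to0$ proves (2.4).

We prove part 2 in five steps.

*Step 1. The rule.* Sampling proceeds in blocks. Block $b$ consists of $b$ observations from a single population, and is preceded by one pilot observation from each population. Let $\hat\lambda_b$ be the maximum likelihood estimate from the first $b$ sets of pilots. If it does not exist or is not in $\Theta$, replace it by a fixed element of $\Theta$. Put
$$t_b=1+\dots+b,\qquad\epsilon_b=1/\log(b+2).$$

Suppose that block $b$ comes from $E_k$, with average outcome $\bar x$ and average statistic $\bar T$. Let $\Lambda_{k,b}$ consist of the points of $\Lambda_k$ of norm at most $b$ whose coordinates are multiples of $1/b$. Put
$$g=\max\Big\{I_k(\bar x),\ \max_{\eta\in\Lambda_{k,b}}[\eta\cdot\bar T-\psi_k(\eta)]\Big\}.$$
The *score* of the block is $y_b=(\bar x,g)$. If this vector has norm greater than $1/\epsilon_b$, it is replaced by $(\mu_k,0)$. In both cases $y_b$ lies in the epigraph of $I_k$. Define
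$$u_b=(\xi_b,\zeta_b)=\frac1{t_b}\sum_{i\le b}iy_i,\qquad d_b=\operatorname{dist}(u_b,\mathcal K).$$
The rule will keep $u_b$ near $\mathcal K$ while steering it to $p(\lambda)$.

A *plan* with data $(v,\lambda,\delta,\tau_0)$ is obtained from the route (2.3) by setting $\tau_j=\tau_{j-1}/\max(s_j,\delta)$. When $\tau_{j-1}\le t_b<\tau_j$, the plan draws the population of block $b+1$ with probabilities $\alpha^j$. Its *ideal path* is
$$\tilde u(t)=\frac1t\Big[\tau_0v+\int_{\tau_0}^tq(s)\,ds\Big],$$
where $q=\sum_k\alpha^j_kp_k(\lambda)$ on $[\tau_{j-1},\tau_j)$ and $q=p(\lambda)$ afterwards. Replacing $s_j$ by $\max(s_j,\delta)$ adds an error of at most $\delta\operatorname{diam}Z$ on each leg. So, for bounded $v$ and $p_k(\lambda)$,
$$\operatorname{dist}(\tilde u(t),\mathcal K)=O(\delta),\qquad|\tilde u(\tau_J)-p(\lambda)|=O(\delta),\qquad\tau_J\le\tau_0\delta^{-(r+2)}. \tag{2.8}$$

The rule $\pi^*$ takes block 1 from $E_1$ and starts without a plan. After block $b$, let $v$ be a point of $\mathcal K$ nearest to $u_b$. The next block is chosen as follows.

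(i) If $d_b>\epsilon_b$, discard the current plan. Otherwise toss a coin with probability $b^{-2}$ of heads. On heads, discard the current plan, choose the population uniformly, and skip (ii) and (iii).

(ii) If there is no plan and $d_b\le\epsilon_b^2$, adopt the plan with data $(v,\hat\lambda_b,\epsilon_b^2,t_b)$.

(iii) If there is a plan, follow it. Once $t_b\ge\tau_J$, following it means using the probabilities $w(\hat\lambda_b)$, with the current estimate. If there is no plan, take the population given by part 2 of Lemma 2.2, and call the block a *retreat*.

Ties are resolved lexicographically, so that all choices are measurable.

*Step 2. Distance from $\mathcal K$.* If block $b$ is a retreat and $v$ is the nearest point used, Blackwell's computation gives
$$t_b^2d_b^2\le|t_{b-1}(u_{b-1}-v)+b(y_b-v)|^2\le t_{b-1}^2d_{b-1}^2+O(b^2\log^2b).$$
If blocks $b_0+1,\dots,b$ are all retreats, it follows that
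$$d_b\le(t_{b_0}/t_b)\,d_{b_0}+O(b^{-1/2}\log b). \tag{2.9}$$
If block $b_0>1$ is not a retreat, then $d_{b_0-1}\le\epsilon_{b_0-1}$. Since $|u_{b_0}-u_{b_0-1}|=O(b_0^{-1}\log b_0)$, we get $d_{b_0}=O(\epsilon_{b_0})$. Taking $b_0$ to be the last block that is not a retreat, we conclude that
$$d_b=O(\epsilon_b),\quad\text{uniformly over all histories.} \tag{2.10}$$

*Step 3. The upper bound.* Let $a<\inf_CK$. Since $\{K\le a\}$ is compact, $K>a$ on the $2\delta$-neighborhood of $C$ for some $\delta>0$. By (2.10), for large $b$, the inequality $\operatorname{dist}(\xi_b,C)\le\delta$ implies $\zeta_b\ge a-O(\epsilon_b)$.

By part 1 of Lemma 2.5 below, this event has probability at most $e^{-t_b(a-o(1))}$. Let $b(n)$ be the number of blocks completed by time $n$, so that $t_{b(n)}\sim n$. By the same lemma, the event $|\overline X_n-\xi_{b(n)}|>\delta$ has superexponentially small probability. The first inequality in (2.5) follows.

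*Step 4. Consistency.* Let the parameter be any $\lambda\in\Theta$. Almost surely there are finitely many heads, $\hat\lambda_b-\lambda=O(b^{-1/3})$, and the conclusions of part 2 of Lemma 2.5 hold for all large $b_0$. Fix such a history. On it $u_b$ is bounded. The constants below may depend on the history, but not on $b_0$.

Suppose that a plan is adopted after a late block $b_0$. Let $b_1$ be the first block with $t_{b_1}\ge\tau_J$. By (2.8), $\epsilon_{b_1}/\epsilon_{b_0}\to1$ as $b_0\to\infty$. While the plan is followed and $b\le b_1$, Lemma 2.5 gives
$$|u_b-\tilde u(t_b)|\le\epsilon_{b_0}^2+O(b_0^{-1/3}).$$
Hence $d_b=O(\epsilon_b^2)$ in this range, and $|u_{b_1}-p(\lambda)|=O(\epsilon_{b_1}^2)$.

For $b>b_1$ the probabilities used are $w(\lambda)+O(b^{-1/3})$, so
$$d_b\le|u_b-p(\lambda)|\le(t_{b_1}/t_b)\,|u_{b_1}-p(\lambda)|+O(b^{-1/3})=O(\epsilon_b^2).$$
A plan adopted sufficiently late is therefore never discarded.

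By (2.9), every run of retreats ends. Thus some plan is kept forever. Lemma 2.5 now gives
$$N_k(n)/n\to w_k(\lambda),\qquad u_b=p(\lambda)+O(b^{-1/3})\quad\text{almost surely.} \tag{2.11}$$

*Step 5. The lower bound for all large $n$.* Return to $\lambda',\lambda$ of (2.6), and consider the plan with data $(p(\lambda'),\lambda,\epsilon_n^2,\tau_0)$. By (2.8), the abscissa of its ideal path is $z+O(\epsilon_n^2)$ at some time $A_n\tau_0$. Here $1\le A_n\le\epsilon_n^{-2(r+2)}$, and $A_n$ does not depend on $\tau_0$. Choose $b_0$ with $t_{b_0}\sim n/A_n$, and set $\tau_0=t_{b_0}$.

Define a law $Q$ as follows. Through block $b_0$, run $\pi^*$ under $\lambda'$. Afterwards the observations have parameter $\lambda$, every coin shows heads, and the populations are drawn according to the above plan, with probabilities $w(\lambda)$ after $\tau_J$. If $d_b$ ever exceeds $\epsilon_b$ in this second phase, revert to $\pi^*$.

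By (2.8), (2.11) and Lemma 2.5, with $Q$-probability tending to one, $|u_b-\tilde u(t_b)|\le\epsilon_n^2$ and $d_b\le\epsilon_b$ for $b_0\le b\le b(n)$. The replaced scores and the $O(\sqrt n)$ observations outside completed blocks contribute $o(n)$ to $S_n$, in $Q$-probability. Hence $\overline X_n\to z$ in $Q$-probability.

The coins and choices contribute at most $\sum_{b\le b(n)}\log(rb^2)=o(n)$ to the log-likelihood ratio of $Q$ with respect to $P^{\pi^*}$ at time $n$. By Lemma 2.4, the observations contribute at most $n\ell(\overline X_n)$, with probability tending to one. Thus $P^{\pi^*}[\overline X_n\in O]\ge e^{-n(\ell(z)+o(1))}$. □

**Lemma 2.4** *Assume (2.6). Run a consistent rule under $\lambda'$ for $N$ observations, and continue with any rule under $\lambda$. For each $\delta>0$, the probability of (2.7) tends to one as $N\to\infty$, uniformly over the continuation.*

**Proof.** The quantity $W_n=L_n-n\ell(\overline X_n)=L_n-\theta S_n+\beta n$ is a sum with one term for each observation. By consistency and the law of large numbers, $\overline X_N\to m(\lambda')$ and $W_N/N\to D(\lambda')-\ell(m(\lambda'))<0$ in probability.

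Draw the observations after time $N$ from $r$ independent i.i.d. sequences, one for each population. Then $W_n-W_N$ is a sum of $r$ random walks evaluated at random indices. Their drifts $D_k(\lambda)-\ell(m_k(\lambda))$ are negative. Their suprema are thus finite, with distributions that depend neither on $N$ nor on the rule. Hence $\sup_{n\ge N}W_n\le0$ with probability tending to one.

The outcomes have finite variance, so the $i$-th outcome of each sequence is bounded in absolute value by $V\sqrt i$, for a single finite random variable $V$. For $n\ge N$,
$$|\overline X_{n+1}-\overline X_n|\le\frac{|X_{n+1}|+|\overline X_n|}{n+1}\le\frac{|\overline X_N|}{N}+\frac{2V}{\sqrt N},$$
and the right side tends to zero in probability. □

**Lemma 2.5** *The following hold however the populations of the blocks are chosen from the past.*

1. *Under the true parameter, $E[e^{t_b\zeta_b}]\le e^{O(b\log b)}$, and $n^{-1}\log P[|\overline X_n-\xi_{b(n)}|>\delta]\to-\infty$ for every $\delta>0$.*
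2. *Suppose that the observations after block $b_0$ have parameter $\lambda$, and that the population $k_i$ of block $i$ is drawn with probabilities $\alpha_{ik}$. Outside an event of probability $O(b_0^{-2})$, no score after $b_0$ is replaced, and for all $b>b_0$ and all $k$,*
$$\Big|\sum_{b_0<i\le b}i\,(\mathbf 1\{k_i=k\}-\alpha_{ik})\Big|+\Big|\sum_{b_0<i\le b}i\Big(y_i-\sum_j\alpha_{ij}p_j(\lambda)\Big)\Big|\le C_\lambda b^{5/3}.$$

**Proof.** Condition on the past and on the population $k$ of block $b$. Chernoff's inequality and a union bound give $P[g\ge a]\le M_be^{-ba}$, where $M_b=|\Lambda_{k,b}|+2$ is polynomial in $b$. Integrating up to $a=1/\epsilon_b$ shows that block $b$ multiplies $E[e^{t_b\zeta_b}]$ by at most $1+M_bb/\epsilon_b$. This proves the first assertion.

Since $g\ge I_k(\bar x)$ and $I_k$ tends to infinity at $\pm\infty$, the score is replaced with probability at most $e^{-b\omega_b}$, where $\omega_b\to\infty$. By the Cauchy–Schwarz inequality, for each $a>0$ the expectation of $\exp(ab|\bar x-\mu_k|\mathbf 1\{\text{replaced}\})$ is bounded in $b$. By time $n$ there are $O(\sqrt n)$ completed blocks and $O(\sqrt n)$ other observations. Therefore
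$$E\exp\big(a|S_n-t_{b(n)}\xi_{b(n)}|\big)\le e^{C_a\sqrt n}\qquad\text{for every }a>0.$$
Also $|(n-t_{b(n)})\xi_{b(n)}|=O(\sqrt n\log n)$. The second assertion follows.

Under $\lambda$, the average $\bar T$ of block $b$ is within $b^{-1/3}$ of $\nabla\psi_k(\lambda_k)$, except with probability $O(e^{-cb^{1/3}})$. The Legendre transform $\psi_k^*$ is smooth near this point, where it equals $D_k(\lambda)$, and $g\le\psi_k^*(\bar T)$. The grid point nearest to $\lambda_k$ gives a matching lower bound on $g$. So $y_b=p_k(\lambda)+O(b^{-1/3})$ for large $b$.

By Azuma's inequality, the first sum in part 2 exceeds $b^{5/3}$ in absolute value with probability $O(e^{-cb^{1/3}})$. Summing the exceptional probabilities over $b>b_0$ proves part 2. □

**3. RULES THAT SEEK THE BEST POPULATION.** In this section $r\ge2$, and the supports of the outcome distributions have the same convex hull, with nonempty interior $M$. Let $\Theta$ be the set of parameters with a unique largest mean, and let $w$ put all its weight on that population.

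Any population can be tilted to any mean in $M$ while the others are tilted to smaller means. Hence $R=\min_kI_k$ on $M$, and $R=\infty$ elsewhere.

For $z\in M$, the supremum defining $I(z)$ is attained at some $\theta$. There are then $j,k$, possibly equal, with
$$c_j(\theta)=c_k(\theta)=\overline c(\theta),\qquad c_j'(\theta)\le z\le c_k'(\theta). \tag{3.1}$$
The line $\ell_\theta(x)=\theta x-\overline c(\theta)$ touches $I_j$ at $c_j'(\theta)$ and $I_k$ at $c_k'(\theta)$, and $\ell_\theta(z)=I(z)$.

**Theorem 3.1** *In this setting, $K=I$ if and only if $c_1(\theta)=\dots=c_r(\theta)$ at every $\theta$ where $\overline c$ is not differentiable. This holds if $r=2$, and also if the outcome distributions are stochastically ordered. When it holds, a consistent rule can obey a large deviations principle only with rate $I$.*

**Proof.** Assume the condition, and let $z\in M$. If $\overline c$ is differentiable at the $\theta$ of (3.1), then $I(z)=I_j(z)\ge K(z)$. Otherwise $\ell_\theta+\delta$ is admitted in (2.2) for every $\delta>0$, and again $K(z)\le I(z)$. The inequality extends to the endpoints of $M$ by lower semicontinuity, and $I=\infty$ beyond them. With Lemma 2.1 this gives $K=I$.

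Conversely, suppose that $\overline c$ has a corner at $\theta$ and that $\underline c(\theta)<\overline c(\theta)$. Choose $z$ strictly between the one-sided derivatives and different from every $c_k'(\theta)$. Then $R\ge\ell_\theta$ everywhere, and $R-\ell_\theta\ge\gamma$ on $[z-\gamma,z+\gamma]$ for some $\gamma>0$.

If $K(z)=I(z)$, there are points $z_i\to z$ and lines $\ell_i$, admitted in (2.2) at $z_i$, such that $f_i=\ell_i-\ell_\theta$ satisfies $f_i(z_i)\to0$. Consider the side of $z_i$ on which $f_i\le f_i(z_i)$. For large $i$, the point on that side where $\ell_i>R$ lies outside $[z-\gamma,z+\gamma]$, and $f_i$ is positive there. So the slope of $f_i$ tends to zero, and $\ell_i\to\ell_\theta$. Since the $\ell_i$ are transversals, $\overline c(\theta)\le\underline c(\theta)$, a contradiction.

For $r=2$ the condition is automatic. For stochastically ordered distributions, $c_j(\theta)=c_k(\theta)$ at some $\theta\ne0$ only if the two distributions coincide, so a corner can occur only at $0$. The last assertion follows from (2.1) and (2.4). □

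The upper limit in (2.4) cannot in general be replaced by a lower limit. A consistent rule may revise its choice of population only at the times $2^{2^i}$, using sparse pilot observations. Along those times its exponent is at least $\min_kI_k$.

**Example 1.** Take normal populations with known variances $1,2,3$ and true means $1,\,2+\epsilon,\,3$, where $\epsilon\ne0$ is small. The outcomes are the observations. The functions $I_k(x)+2x$ are parabolas with vertices $(-1,0)$, $(-2+\epsilon,2\epsilon)$ and $(-3,0)$. Near $z=-3/2$ all three are bounded away from zero.

Add $2x$ to the lines in (2.2) as well. As in the last proof, an admitted line of height $O(\epsilon)$ near $z$ has slope $O(\epsilon)$. Being a transversal, it passes above all three vertices, up to $O(\epsilon^2)$. Conversely, every line above the vertices is admitted. Hence
$$I(z)=3+\min(\epsilon,0)+O(\epsilon^2),\qquad K(z)=3+\max(\epsilon,0)+O(\epsilon^2),\qquad R(z)=3+\tfrac1{16}+O(\epsilon).$$
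In particular, $I(z)<K(z)<R(z)$.

Now let $\epsilon>0$. No consistent rule attains $K$ at both of the parameters corresponding to $+\epsilon$ and $-\epsilon$. To see this, let $\lambda'$ have means $(-4,-4,-3)$ and $\lambda$ have means $(-1,-2,-3)$. Let $L_n^\pm$ be the log-likelihood ratios of $Q_N$ with respect to the two parameters.

The proof of Lemma 2.4 applies to $(L_n^++L_n^-)/2$, with $\ell(x)=-2x+\epsilon^2$. So at the passage through $z$, either $L_n^+\le n(\ell(\overline X_n)+\epsilon/2)$ or $L_n^-\le n(\ell(\overline X_n)-\epsilon/2)$. The proof of (2.4) then shows that, at one of the two parameters, the exponent at $z$ falls short of $K(z)$ by at least $\epsilon/2-O(\epsilon^2)$.

We next find the rate of the rules in common use. An *index rule* samples each population once and then always selects one with the largest index $U_k$. The indices may be randomized. Let $\hat\mu_k$ and $\hat T_k$ be the current averages of $\phi_k$ and $T_k$. We impose two conditions.

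(a) For each $x\in M$ there is a $\kappa>0$ such that $P[U_k\ge x\mid\text{past}]\ge\kappa$ whenever $\hat\mu_k\ge x$.

(b) For each $\eta>0$ and compact $B\subset\nabla\psi_k(\Lambda_k)$, we have $P[|U_k-\hat\mu_k|>\eta\mid\text{past}]\to0$ as $n\to\infty$, uniformly over histories of length at most $n$ with $N_k\ge\eta n$ and $\hat T_k\in B$.

Both conditions hold when $U_k$ is $\hat\mu_k$ plus a nonnegative term that vanishes uniformly in the regime of (b). This covers the greedy rule and the rule of Auer, Cesa-Bianchi & Fischer (2002). It also covers indices that maximize the mean over a divergence ball of radius $O(\log t)/N_k$ at time $t$, as in Burnetas & Katehakis (1996b).

They also hold for the rule of Thompson (1933) in two standard cases, where (b) follows from the posterior variance. For normal populations with known variances and flat priors, $\kappa=1/2$. For Bernoulli populations with uniform priors and $s\ge N_kx$ successes,
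$$P[U_k\ge x\mid\text{past}]=P[\mathrm{Bin}(N_k+1,x)\le s]\ge(1-x)/2 .$$

**Theorem 3.2** *In the setting of this section, under any index rule satisfying (a) and (b), $\overline X_n$ obeys the full large deviations principle with rate $I$.*

**Proof.** By (2.1) only the lower bound is needed. Fix $j\ne k$, points $a\le a'$ in $M$, and $s\in(0,1)$. We prove the bound $-[sI_j(a)+(1-s)I_k(a')]$ for every neighborhood of $z=sa+(1-s)a'$. By (3.1) this suffices, since points of contact and endpoints of $M$ are obtained as limits.

For small $\epsilon>0$, let $Q$ draw the observations independently from tilted distributions with the following means:

- for $E_j$, mean $a$ for its first $sn$ observations and $a-\sqrt\epsilon$ afterwards;
- for $E_k$, mean $a-2\epsilon$ for its first $\epsilon n$ observations and $a'$ afterwards;
- for every other population, mean $a-\sqrt\epsilon$.

Let $G$ be the event that the first $sn$ running averages of $E_j$ are all at least $a-\epsilon$, and all running averages of $E_k$ are at least $a-3\epsilon$. A random walk with positive drift stays nonnegative with positive probability, a fact also used in the lower bound of Burnetas & Katehakis (1996a). So $Q(G)$ is bounded away from zero as $n\to\infty$.

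Fix $\eta>0$. With probability tending to one, all averages based on between $\eta n$ and $n$ observations are within $o(1)$ of their expectations. They then lie in fixed compact sets to which (b) applies. We stop the counts below if this fails.

Given levels $x'<x$ in $M$, say that a population *leads* if its average is at least $x$, while every other population with at least $\eta n$ observations has average at most $x'$.

If the leader has fewer than $\eta n$ observations, then by (a) and (b), with conditional probability at least $\kappa-o(1)$, the selected population has fewer than $\eta n$ observations. There can be only $O(\eta n)$ such selections, so the expected number of these periods is $O(\eta n)$. If the leader has at least $\eta n$ observations, then with conditional probability $1-o(1)$ the selection is the leader or a population with fewer than $\eta n$ observations. Hence, while a population leads, the others are selected $O(\eta n)$ times in expectation.

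Since $\eta$ is arbitrary, the following statements hold on $G$, outside an event of probability $o(1)$.

First, as long as $N_j\le sn$ and $N_k\le\epsilon n$, the population $E_j$ leads with $x=a-\epsilon$ and $x'=a-3\epsilon/2$. It therefore reaches $sn$ observations by time $sn+o(n)$.

Second, from then until time $n$, its average exceeds $a-\sqrt\epsilon$ by at least $s\sqrt\epsilon-o(1)$. By (b), the populations other than $E_j$ and $E_k$ receive $o(n)$ observations.

Third, once $N_j\ge(s+5\sqrt\epsilon)n$, the average of $E_j$ is at most $a-5\epsilon+o(1)$. Then $E_k$ leads with $x=a-3\epsilon$ and $x'=a-4\epsilon$.

Thus $N_j(n)/n=s+O(\sqrt\epsilon)$ and $N_k(n)/n=1-s+O(\sqrt\epsilon)$, on an event whose $Q$-probability is bounded away from zero. By the law of large numbers we may also require on this event that $\overline X_n=z+O(\sqrt\epsilon)$, and that the log-likelihood ratio of the observed history be
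$$n\,[sI_j(a)+(1-s)I_k(a')+O(\sqrt\epsilon)].$$
Changing measure and letting $\epsilon\to0$ completes the proof. □

**4. THE SAMPLING PROPORTION OF TWO POPULATIONS.** Let $r=2$, $\phi_1=1$ and $\phi_2=0$, so that $\overline X_n=N_1(n)/n$. Assume that both families have one parameter and that $\Theta=\Lambda_1\times\Lambda_2$. Assume also that $z_0=w_1(0)$ lies in $(0,1)$.

Estimate $\lambda_k$ by solving $\psi_k'(\hat\lambda_k)=(T_k^0+\sum T_k)/(N_k+1)$, where $T_k^0$ is a fixed point of $\psi_k'(\Lambda_k)$. The *tracking rule* samples each population once. After $t$ observations it selects the less sampled population if that has fewer than $\sqrt t$ observations. Otherwise it selects $E_1$ exactly when $N_1(t)/t\le w_1(\hat\lambda)$. Rules of this kind go back to Robbins, Simons & Starr (1967). The rule does not depend on the true parameter.

**Theorem 4.1** *In this setting,*
$$K_0(z)=z\inf_{x\ge z}\frac{R(x)}x\quad(z_0\le z\le1),\qquad K_0(z)=(1-z)\inf_{x\le z}\frac{R(x)}{1-x}\quad(0\le z\le z_0).$$
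*The tracking rule is consistent and satisfies the upper bound in (2.5). By (2.4), no consistent rule satisfies that bound with a larger rate function at any point.*

**Proof.** The transversals are the lines that are positive at $0$ and at $1$. Let $z\ge z_0$. If $\ell(0)>0$ and $\ell(x)>R(x)$ for some $x\ge z$, then $\ell(z)\ge zR(x)/x$. Conversely, the line $y\mapsto yR(x)/x+\delta$ is a transversal that exceeds $R$ at $z_0$ and at $x$. This proves the first formula, and the second is symmetric.

Forced sampling makes $\hat\lambda\to\lambda$ almost surely. Considering the last selection of $E_k$ before time $n$ gives $\overline{\lim}\,N_k(n)/n\le w_k(\lambda)$ for both $k$. So the rule is consistent.

Let $z_0<z'<z$, let $n$ be large, and suppose that $N_1(n)\ge zn$. Just before the $\lceil zn\rceil$-th selection of $E_1$, the counts $n_1,n_2$ satisfy $n_1\ge z'n$. This selection is not forced, so $x=w_1(\hat\lambda)\ge n_1/(n_1+n_2)\ge z'$. Therefore
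$$n_1D_1(\hat\lambda)+n_2D_2(\hat\lambda)\ge\frac{n_1}x\big[xD_1(\hat\lambda)+(1-x)D_2(\hat\lambda)\big]\ge n_1\frac{R(x)}x\ge nK_0(z').$$

By convexity, $n_kD_k(\hat\lambda)\le n_k\psi_k^*(\hat T_k)+\psi_k^*(T_k^0)$. For fixed $n_k$, Chernoff's inequality gives $P[n_k\psi_k^*(\hat T_k)\ge a]\le2e^{-a}$. By independence of the two sequences of observations and a union bound over $(n_1,n_2)$,
$$P[N_1(n)\ge zn]\le C_\gamma n^2e^{-\gamma nK_0(z')}\qquad\text{for every }\gamma\in(0,1).$$
Letting $\gamma\uparrow1$ and $z'\uparrow z$ gives an exponent of at least $K(z)$. The lower tail is symmetric.

A closed set that omits $z_0$ is covered by at most two such tails, with endpoints in the set. For a closed set that contains $z_0$ the bound is trivial. □
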